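\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hw}{\widehat{w}}

\title{Bandits with State: The Minimax Regret Exponents Are\\ $1/2$, $3/5$ and Every Real Number in $[7/11,2/3]$}
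\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandit learning in a known finite Markov decision process whose loss vectors lie in a known convex set. The model contains multi-armed bandits, where the minimax regret is of order $\sqrt T$, and bandits with switching costs, where it is $\tTh(T^{2/3})$. Under an aperiodicity assumption, we determine all the exponents that occur. For $\beta>0$, some game has minimax regret $\tTh(T^\beta)$ if and only if $\beta=1/2$, $\beta=3/5$, or $7/11\le\beta\le2/3$.

The games with exponent $1/2$ and those with exponent $3/5$ are characterized by linear algebra. Every real number in $[7/11,2/3]$ is attained on one fixed decision process by a five-dimensional class of losses, and the exponent can be transcendental even when the game has rational data. Deterministic problems with four actions and bounded memory already give infinitely many exponents.
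\end{abstract}

\section{Introduction}

With a fixed finite set of actions, bandit feedback does not change how regret depends on the horizon $T$: the rate is $\sqrt T$, as with full information \cite{ACFS02}. This fails once the learner's actions affect a state. If changing arms has a cost, the minimax regret is $\tTh(T^{2/3})$ \cite{ADT12,DDKP14a}. Problems with these two rates are called \emph{easy} and \emph{hard} \cite{DDKP14b}. The names come from finite partial monitoring, where a classification theorem shows that no other rate lies between constant and linear regret \cite{BFPRS14,LS19}. For bandit problems with state, no such theorem was known. Is every problem easy or hard, and if not, which rates are possible?

We answer this question for finite Markov decision processes (MDPs) with known transitions and an arbitrary convex class of losses. The set of positive exponents is
\[
\{1/2\}\;\cup\;\{3/5\}\;\cup\;[7/11,\,2/3].
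\]
So there are two forbidden intervals, an isolated exponent between them, and then a continuum.

The exponent $3/5$ appears in a very simple problem. A buyer needs one unit of a good on each round and can get it from either of two suppliers. She sees only the price that she pays, and changing suppliers has a cost. This is a bandit with switching costs. Now give her a shelf that holds half a unit. The shelf is of no use when prices are constant, and the benchmark remains the better supplier. Nevertheless, her minimax regret falls from $\tTh(T^{2/3})$ to $\tTh(T^{3/5})$.

The reason is that the adversary hides the better supplier behind price fluctuations common to both. Bounded fluctuations must revert, and a buyer with a shelf profits when they do. In a general game, the rate is set by how much the adversary can hide behind noise from which the learner cannot profit.

\subsection{Related Work}

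Adversarial MDPs with full information were studied by Even-Dar, Kakade and Mansour \cite{EKM09}. With bandit feedback, Neu et al.\ \cite{NGSA14} obtain $\tO(\sqrt T)$ regret when all policies mix and visit every state. Regret $\tO(T^{2/3})$ is known for losses with bounded memory \cite{ADT12} and for deterministic MDPs \cite{DH13}. The matching lower bound for switching costs is due to Dekel, Ding, Koren and Peres \cite{DDKP14a}, following Cesa-Bianchi, Dekel and Shamir \cite{CDS13}; Gan \cite{Gan26} recently determined the logarithmic factor. Losses that combine recent values are hard for the minimum and the maximum, and easy for linear or additive combinations \cite{DDKP14b,CGM18}. Every tight rate in these works has exponent $1/2$ or $2/3$.

The closest work is that of Cesa-Bianchi et al.\ \cite{CCCEFK26}. They classify feedback graphs with switching costs and find the exponents $1/2$, $2/3$ and $1$. We use their principle that a gain made within a block of rounds can pay for the variance of the block's loss estimate, and one of our subroutines is their comparison probe. Our outer algorithm is a log-barrier version of Neighborhood Watch \cite{FR12,LS19}, and our delayed importance weights are those of \cite{NGSA14}. Hiding a small gap behind Gaussian noise on many time scales is the method of \cite{DDKP14a}. That noise can be exploited in our games, so the lower bounds need different processes.

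Other exponents are known under feedback weaker than bandit feedback. Lattimore \cite{Lat22} obtains every exponent in $[1/2,1]$ for partial monitoring with infinitely many outcomes, and $4/7$ for a finite game under Rustichini's regret. In our model the learner always sees her loss, so without a state the regret would be $O(\sqrt T)$.

\section{Setup and Formal Statement of Results}

\subsection{Bandit Games with State}

An MDP has a finite set $\cS$ of states and a finite set $\cE$ of state--action pairs. A pair $e$ is available at the state $s(e)$ and leads to a state drawn from $P(\cdot\mid e)$. We assume that every state can be reached from every other under some policy. A \emph{game} is an MDP together with a compact convex set $\cL\subset\R^{\cE}$, all known to the learner.

An oblivious adversary chooses $\ell_1,\dots,\ell_T\in\cL$. On round $t$ the learner sees the state $s_t$, picks an available pair $e_t$, and observes only $\ell_t(e_t)$. For $b\in\R^{\cS}$ write
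\[
\partial b(e)=b(s(e))-\sum_s P(s\mid e)\,b(s).
\]
The stationary state--action distributions form the polytope $\mathcal M$ of probability vectors $\mu$ on $\cE$ with $\mu\cdot\partial b=0$ for all $b$. Let $\val(\ell)=\min_{\mu\in\mathcal M}\mu\cdot\ell$. The minimax regret is
\[
\Reg_T=\inf_{\text{learner}}\ \sup_{\ell_{1:T}}\ \Big\{\E\sum_{t=1}^T\ell_t(e_t)-\val\Big(\sum_{t=1}^T\ell_t\Big)\Big\}.
\]
The game is fixed and $T$ is large. Constants $c,C>0$ depend only on the game and may change from line to line. A tilde hides powers of $\log T$.

\paragraph{Components.}
A \emph{component} is a set $M\subseteq\cE$ that is a recurrent class of $(e_t)$ under some stationary randomized policy. Let $\pi_M$ be the policy that picks uniformly among the available pairs of $M$ at the states of $M$, and uniformly among all available pairs elsewhere. Its transition matrix $P_M$ on $\cE$ has $M$ as its only recurrent class, with stationary law $\mu_M$.

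Let $\cE(\ell)$ be the union of the supports of the minimizers in $\val(\ell)$. It is the support of a single minimizer, so it splits into components with disjoint state sets, the \emph{optimal components} of $\ell$. By strict complementarity for linear programs \cite{GT56}, there is $b\in\R^{\cS}$ with
\begin{equation}\label{eq:bellman}
\ell(e)=\val(\ell)+\partial b(e)+\gap(e),\qquad \gap=0\text{ on }\cE(\ell),\quad \gap>0\text{ elsewhere}.
\end{equation}
Throughout we assume that \emph{the optimal components of every $\ell\in\cL$ are aperiodic}. This holds if $P(s(e)\mid e)>0$ for all $e$. It also holds for bandits with switching costs, where the state is the previous arm and our benchmark is the best fixed arm.

\subsection{The Classification}

Let $X=\operatorname{span}(\cL-\cL)$. On $\cL$ the function $\val$ is piecewise affine. Number its distinct full-dimensional pieces $1,\dots,K$. For piece $i$, take an optimal component $M$ of a point in the relative interior of its region, and put $\mu_i=\mu_M$ and $\pi_i=\pi_M$. Then $\val(\ell)=\min_i\mu_i\cdot\ell$ on $\cL$.

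Two pieces $i\ne j$ are \emph{neighbors} if they have a \emph{tie point}. This is a point $\ell_0$ in the relative interior of $\cL$ such that $\mu_i\cdot\ell_0=\mu_j\cdot\ell_0$ and $\val(\ell)=\min\{\mu_i\cdot\ell,\mu_j\cdot\ell\}$ for $\ell\in\cL$ near $\ell_0$. Fix one for each pair of neighbors and put $d=\mu_j-\mu_i$. The \emph{components of the pair} are the optimal components of $\ell_0$.

For $p\ge1$, let $U_p$ be the space of all $w\in X$ with $d\cdot w=0$ for which there are $b_1,\dots,b_p\in\R^{\cS}$ satisfying
\begin{equation}\label{eq:Up}
w(e)=\mu_i\cdot w+\partial b_1(e),\qquad b_k(s(e))=\partial b_{k+1}(e)\qquad\text{for all } e\in\cE(\ell_0),\ 1\le k<p.
\end{equation}
These spaces decrease with $p$. A subspace $U\subseteq U_1$ \emph{masks} the pair if there is $v\in X$ with $d\cdot v=1$ such that, on each component $M$ of the pair, $v$ coincides with some $u_M\in U$. In words, some change in the losses that breaks the tie looks, from inside each component, like noise from $U$.

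\begin{theorem}\label{thm:class}
If $K=1$ then $\Reg_T\le C$. If $K\ge2$, the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $U_1$ masks no pair of neighbors, then $\Reg_T=\tTh(T^{1/2})$.
\item If $U_1$ masks some pair and $U_2$ masks none, then $\Reg_T=\tTh(T^{3/5})$.
\item If $U_2$ masks some pair, then $\Reg_T=\tOm(T^{7/11})$ and $\Reg_T=\tO(T^{2/3})$.
\end{enumerate}
\end{theorem}

\subsection{Games with Intermediate Rates}

Write $\nabla x_t=x_t-x_{t-1}$.

\paragraph{Storage games.}
In the \emph{storage game of order $p$}, an action is a site $c_t\in\{1,2\}$ and a position $x_t\in\{\pm1\}$. The state is $(c_{t-1},x_{t-1},\dots,x_{t-p})$. The adversary picks prices $y\in[0,1]^2$ for each round, and the loss is
\[
\big(1+2^{-p-1}\nabla^px_t\big)\,y_{c_t}+\mathbf 1\{c_t\ne c_{t-1}\}.
\]
The case $p=1$ is the buyer with a shelf. Up to $O(1)$, $\Reg_T$ is here the minimax policy regret \cite{ADT12} against the best constant action.

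\begin{theorem}\label{thm:storage}
The storage game of order $p$ has $\Reg_T=\tTh\big(T^{(4p-1)/(6p-1)}\big)$.
\end{theorem}

\paragraph{Rotation games.}
Let $\theta\in[0,1]$, and let $R$ be the rotation of $\R^2$ by the angle $(1-\theta)\pi/2$. The state is $(c_t,q_t,x_{t-1},x_{t-2})$, where $c_t\in\{0,1,2\}$ is a site, $q_t$ is a fresh uniform sign, and positions lie in $\{\pm1\}^2$. An action chooses $x_t$ and $c_{t+1}$. For each round the adversary picks $y,h\in[-1,1]^2$ and $\delta\in[-1,1]$. The loss is
\[
y_1+y_2+13\cdot\mathbf 1\{c_{t+1}\ne c_t\}+
\begin{cases}
\nabla x_t\cdot h+\nabla^2x_t\cdot Ry&\text{if }c_t=0,\\
\delta+(\nabla x_t)_c\,h_c+q_t\,y_c&\text{if }c_t=c\in\{1,2\}.
\end{cases}
\]

\begin{theorem}\label{thm:rotation}
The rotation game has $\Reg_T=\tTh\big(T^{(8-\theta)/(12-\theta)}\big)$.
\end{theorem}

Together with the ordinary two-armed bandit, these theorems give our main result.

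\begin{corollary}
For $\beta>0$, there is a game with $\Reg_T=\tTh(T^\beta)$ if and only if $\beta\in\{1/2,3/5\}\cup[7/11,2/3]$.
\end{corollary}

If the angle of $R$ has cosine $3/5$, the rotation game has rational data. Since $(3+4\mathrm i)/5$ is not a root of unity, the Gelfond--Schneider theorem shows that its exponent is transcendental. For a general game in case (iii), we do not determine the exponent, nor prove that one exists.

\section{Overview of the Approach and Techniques}

This section is informal. Let $\eps$ be the regret per round that we aim for.

\paragraph{Duels.}
The learner can afford to change components about once in $\tau=1/\eps$ rounds. In each block of $\tau$ rounds she compares two neighbors, by visiting their components one after the other. If one comparison estimates the per-round gap with variance $s$, then $s/\eps^2$ comparisons are needed. The rate is therefore given by $s/\eps^2=\eps T$. Constant $s$ gives $T^{2/3}$.

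\paragraph{Noise that cannot be exploited.}
For noise in $U_p$, summation by parts shows that the learner can profit only from its $p$-th difference in time. The adversary can therefore use noise that reverts at rate $r=\eps^{1/p}$. A comparison lasting $m$ rounds then has variance $1/m$ from sampling and $rm$ from drift, so $s\ge\sqrt r$. The cases $p=1,2$ give the exponents $3/5$ and $7/11$.

\paragraph{Paying for variance by trading.}
Conversely, the learner can tilt her actions in proportion to a loss seen $k$ rounds earlier. Her gain is then a quadratic form in the loss sequence. We choose a mixture of lags for which this form dominates the second moment of the comparison at every frequency. Bandit feedback matters here. A direction that can be traded at first order in a component is also observed in that component, so it can always be traded against its own past. This is why no exponent lies between $3/5$ and $7/11$.

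\paragraph{An angle becomes an exponent.}
At second order, trades in different components can partly cancel. In the rotation game, what remains is a trade of $Ry$ against the past of $y$. A causal filter whose amplitude scales as the power $\theta$ of the frequency shifts the phase by $\theta\pi/2$. The trade is safe as long as this shift and the angle of $R$ add up to at most $\pi/2$. The adversary answers with noise that has a matching power-law spectrum.

\section{The Dueling Algorithm}

Consider a block of $\tau$ rounds and neighbors $i,j$. Put $Z_k=\sum_t\mu_k\cdot\ell_t$, summed over the block, and $D=Z_j-Z_i$. A \emph{$(\tau,\eta)$-duel} is a procedure that plays the block and outputs a number $\hD$, such that for every starting state and every loss sequence,
\begin{equation}\label{eq:duel}
|\E\hD-D|\le C,\qquad \eta|\hD|\le C,\qquad \E\sum_t\ell_t(e_t)\le\frac{Z_i+Z_j}{2}+C-c\,\eta\,\E\hD^2 .
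\end{equation}
It remains a duel if $\eta$ is decreased. The duel of $i$ with itself runs $\pi_i$ and outputs $0$. Let $\cN(i)$ consist of $i$ and its neighbors.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Let $\eta'$ be a small constant times $\eta$. For each $i$, let $Q(i,\cdot)$ be uniform on $\cN(i)$. In each block of $\tau$ rounds:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Find a stationary law $\rho$ of the matrix $Q$. Draw $I\sim\rho$ and $J\sim Q(I,\cdot)$.
\item Run the duel of $(I,J)$ and set $g(j)=\mathbf 1\{j=J\}\,\hD/Q(I,J)$.
\item Replace $Q(I,\cdot)$ by the distribution $Q'$ on $\cN(I)$ that minimizes
\[
\eta'\,Q'\cdot g+\sum_{j}\Big(\frac{Q'(j)}{Q(I,j)}-\log\frac{Q'(j)}{Q(I,j)}\Big).
\]
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:master}
If every pair of neighbors has a $(\tau,\eta)$-duel, then Algorithm 1 has regret $O(\tau+T/\tau+\eta^{-1}\log T)$.
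\end{theorem}

We prove this first and then construct the duels. Both steps use the following facts, which are proved in Section~\ref{sec:tech}. For $\mu\in\mathcal M$ supported on an aperiodic component $M$, define $h_\mu=\sum_{k\ge0}(\mu-\mu_M)P_M^k$. This vector is supported on $M$.

\begin{lemma}\label{lem:geo}
\emph{(a)} For all $i$ and $\ell\in\cL$, we have $\mu_i\cdot\ell-\val(\ell)\le C\max_{j\in\cN(i)}(\mu_i-\mu_j)\cdot\ell$.

Moreover, for a pair of neighbors, with $M$ ranging over its components:
\begin{enumerate}[nosep,label=\emph{(\alph*)},start=2]
\item Each $\mu\in\mathcal M$ supported on $\cE(\ell_0)$ agrees on $\cL$ with $\mu_i+\alpha d$ for some $\alpha\in[0,1]$. Also $U_1=\{w\in X:d\cdot w=0\}$.
\item $U$ fails to mask the pair if and only if $d=\sum_Mf_M$ as functionals on $X$, with each $f_M$ supported on $M$ and orthogonal to $U$.
\item If $w\in U_1$ and $h_\mu\cdot w=0$ for all $M$ and all $\mu\in\mathcal M$ supported on $M$, then $w\in U_2$.
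\end{enumerate}
\end{lemma}

\subsection{From duels to regret}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
An incomplete last block costs $O(\tau)$, and we ignore it. Index blocks by $r$, and let $g_{r,i}$ be the vector $g$ if $I_r=i$ and zero otherwise. Row $i$ runs mirror descent with the log-barrier (see, e.g., \cite{WL18}). Its stability term on a block with $I_r=i$ is at most $(x-\log(1+x))/\eta'$, where $x=\eta'\hD_r$. This is at most $\eta'\hD_r^2$, since $|x|\le1/2$ for small $\eta'/\eta$.

Fix $\phi(i)\in\cN(i)$ for each $i$. Let $u_i$ mix the point mass at $\phi(i)$ with the uniform law on $\cN(i)$, giving the latter weight $1/T$. Then
\[
\sum_r(Q_r(i,\cdot)-u_i)\cdot g_{r,i}\le\frac{K\log T}{\eta'}+\eta'\sum_r\mathbf 1\{I_r=i\}\hD_r^2 .
\]
Given the past, $g_{r,i}(j)$ has mean $\rho_r(i)(Z_{r,j}-Z_{r,i}+O(1))$. By stationarity, $\sum_{i,j}\rho_r(i)Q_r(i,j)(Z_{r,j}-Z_{r,i})=0$. Summing over $i$ gives
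\begin{equation}\label{eq:local}
\E\sum_{r,i}\rho_r(i)\big(Z_{r,i}-Z_{r,\phi(i)}\big)\le\frac{K^2\log T}{\eta'}+\eta'\sum_r\E\hD_r^2+\frac{CT}{\tau}.
\end{equation}

Let $a_i=\E\sum_r\rho_r(i)\sum_{t\in\text{block }r}\ell_t$, which is a nonnegative multiple of a point of $\cL$. Choose $\phi(i)$ to maximize $(\mu_i-\mu_{\phi(i)})\cdot a_i$. Since $\val$ is superadditive, Lemma~\ref{lem:geo}(a) bounds $\sum_i\mu_i\cdot a_i-\val(\sum_ia_i)$ by $C$ times the left side of \eqref{eq:local}. Both $I_r$ and $J_r$ have law $\rho_r$, so by \eqref{eq:duel} the expected loss is at most $\sum_i\mu_i\cdot a_i+CT/\tau-c\eta\sum_r\E\hD_r^2$. The last term cancels the second moments in \eqref{eq:local} when $\eta'/\eta$ is small enough.
\end{proof}

\subsection{Running and sampling}

Fix a pair of neighbors. The whole set $\cE$ is a component, and it is aperiodic because it contains an aperiodic one. Choose a constant $L\ge2$ such that, for every aperiodic $M$ and every starting state, the law of the state after $L$ rounds of $\pi_M$ is at least half of its stationary law.

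Let $\tau\ge2L$ and number the rounds of a block $1-L,\dots,n$, where $n=\tau-L$. Put $w_t=\ell_t-\ell_0\in X$ for $1\le t\le n$, and $w_t=0$ for all other integers $t$. Thus $D=\sum_td\cdot w_t+O(1)$. Instructions that fall outside the block are ignored.

\paragraph{Running.}
Under $\pi_M$, the law of $e_t$ converges geometrically to $\mu_M$. Suppose $\pi_M$ is run between two stopping times, and let $\varphi_t\in\R^\cE$ be bounded and deterministic. Then the expected sums of $\varphi_t(e_t)$ and of $\mu_M\cdot\varphi_t$ over these rounds differ by $O(1)$. To see this, continue the run to the end of the block from each of the two times and subtract. Hence each change of policy costs $O(1)$.

\paragraph{Sampling.}
Suppose the decision rules of rounds $t-L,\dots,t$ are known at the start of round $t-L$, and give each pair at least half of its probability under $\pi_M$. The learner can then compute the law $\nu_t$ of $e_t$ given the history at that moment, and $\nu_t\ge c$ on $M$. For $f$ supported on $M$, the estimate
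\[
\hat f_t=f(e_t)\,w_t(e_t)/\nu_t(e_t)
\]
is bounded and has conditional mean $f\cdot w_t$. Errors of estimates more than $L$ rounds apart are uncorrelated.

As a first use, \emph{every pair has a $(\tau,\tau^{-2})$-duel}. Run $\pi_i$ or $\pi_j$ according to a fair coin. For a uniform $u\in\{1,\dots,n\}$, run $\pi_\cE$ instead on rounds $u-L,\dots,u$, and output $n\hat d_u$.

\paragraph{Modes.}
A way of playing the block is a \emph{mode with gain $\Gamma$} if its expected loss is at most $Z_i+\alpha D-\Gamma+O(1)$, for a known $\alpha\in[0,1]$. Each duel below has three modes, and runs each with probability $1/6$. With the remaining probability it runs $\pi_i$ or $\pi_j$, in proportions that make the overall value of $\alpha$ equal to $1/2$. Only the first mode produces an output. The duel multiplies that output by $6$, and otherwise outputs $0$.

\subsection{A duel inside one component}

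\begin{lemma}\label{lem:easy}
If $U_1$ does not mask the pair, it has a $(\tau,1/\tau)$-duel for every $\tau\ge2L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geo}(b,c), $d$ agrees on $X$ with a vector supported on a single component $M$ of the pair. Choose $k\in\{i,j\}$ with $\mu_k-\mu_M=\gamma d$ on $\cL$ and $\gamma\ne0$. Take $f$ supported on $M$ with $f=\gamma d$ on $X$. Then $f\cdot w_t$ is the advantage of $\mu_M$ over $\mu_k$ on round $t$.

For a stationary run of $\pi_M$, let $S_t=\sum_{s=1}^tf(e_s)w_s(e_s)/\mu_M(e_s)$. Its increments have means $f\cdot w_t$ and are bounded by a constant $G$. Put $Y=-\min_{0\le t\le n}S_t\in[0,Gn]$.

To \emph{enter at $u$}, run $\pi_M$ on rounds $u-L,\dots,u-1$. Then accept with probability equal to the stationary probability of $s_u$ divided by $2\Pr(s_u\mid s_{u-L})$. Acceptance has probability $1/2$, and given acceptance the run from $u$ on is exactly stationary. If the learner leaves such a run, we continue it virtually for the analysis.

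\emph{Watch.} Enter at $1$ and keep running $\pi_M$. Output $2S_n/\gamma$ on acceptance and $0$ otherwise. The gain is $0$.

\emph{Leave early.} Enter at $1$ and keep running $\pi_M$. On acceptance, draw $x$ uniformly from $(0,Gn]$, and change to $\pi_k$ after the first time $t^*$ with $S_{t^*}\le-x$. This time exists exactly when $x\le Y$, and $S_{t^*}\ge-x-G$. In expectation the change saves $S_{t^*}-S_n$, up to $O(1)$. So the gain is
\[
\frac1{2Gn}\,\E\int_0^Y(-x-S_n)\,dx=\frac{\E S_n^2-\E(S_n+Y)^2}{4Gn}.
\]

\emph{Join late} (the probe of \cite{CCCEFK26}). Run $\pi_k$, and enter at a uniform $u\in\{1,\dots,n\}$. Return to $\pi_k$ on rejection, or as soon as $S_t\le S_{u-1}$. The increase of $S$ during the visit is at least $-G$. It equals $S_n-S_{u-1}$ if $S_t>S_{u-1}$ for all $t\ge u$, in which case we call $u$ good.

For each level $x\in[-Y,S_n)$, the round $u$ that follows the last time with $S_t\le x$ is good, and $S_n-S_{u-1}\ge S_n-x$. Each $u$ arises from a set of levels of length at most $G$. So the increases over good $u$ sum to at least $(S_n+Y)^2/(2G)$, and the gain is $\E(S_n+Y)^2/(4Gn)$.

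The three gains add up to $\E S_n^2/(4Gn)\ge c\,\E\hD^2/\tau$. Also $\E\hD=\sum_td\cdot w_t$ and $|\hD|\le C\tau$.
\end{proof}

\subsection{Paying for variance by trading}

A \emph{trade} is a triple $(M,\sigma,f)$. Here $M$ is a component of the pair, $\sigma$ and $f$ are supported on $M$, and $\sigma$ sums to zero over the pairs at each state. Its \emph{response} is
\[
A(z)=\sum_{k\ge0}z^k\,\sigma P_M^k ,
\]
a series with geometrically decaying coefficients. Below, $z$ ranges over the unit circle, integrals are averages over it, and the dot product is bilinear.

\begin{lemma}\label{lem:trade}
Let $p\ge1$ and $\theta\in(0,1]$. Let $F$ be a linear map from $X$ to a Euclidean space, and let $R$ be an orthogonal map of that space whose eigenvalues have arguments at most $(1-\theta)\pi/2$ in absolute value. Suppose that:
\begin{enumerate}[nosep,label=\emph{(\alph*)}]
\item $d=\sum_Mf_M$ on $X$, where $f_M$ is supported on $M$ and vanishes on $U_1\cap\ker F$;
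\item there is a finite list of trades such that, for all $w\in X+\mathrm iX$,
\[
\sum_{\text{trades}}(A(z)\cdot w)\,\overline{f\cdot w}=(1-z)^p\,(Fw)^*R\,(Fw)+O\big(|1-z|^{p+1}|w|^2\big).
\]
\end{enumerate}
Then the pair has an $(m^{2p},m^{\theta-4p})$-duel for every integer $m\ge L$.
\end{lemma}

The proof uses a filter, constructed in Section~\ref{sec:tech}. Put $\psi(z)=\min\{m^2|1-z|^2,\ m^{-2}|1-z|^{-2}\}$.

\begin{lemma}\label{lem:filter}
For $m\ge2$ there is a real power series $\Lambda(z)=\sum_{k\ge1}\lambda_kz^k$ with $\sum_k|\lambda_k|\le Cm^{2p}$ and $|\lambda_k|\le C2^k$, such that for $|z|=1$ and $|\alpha|\le(1-\theta)\pi/2$,
\[
\re\big(e^{\mathrm i\alpha}(1-z)^p\Lambda(z)\big)\ge c\,m^\theta\psi(z)-C,\qquad |1-z|^{p+1}|\Lambda(z)|\le C .
\]
The constants depend only on $p$ and $\theta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
Let $\tau=m^{2p}$ and $\eta=m^\theta/\tau^2$. Put $\hw(z)=\sum_tw_tz^{-t}$, so that $\int|\hw|^2\le C\tau$. With $K_m(z)=|\frac1m\sum_{k<m}z^k|^2$, define
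\[
V_d=\int K_m\,|d\cdot\hw|^2,\qquad V_F=\int\psi\,|F\hw|^2 .
\]

\emph{Measure.} List the components of the pair as $M_1,\dots,M_k$, and write $f_l=f_{M_l}$. Draw $u$ uniformly from the set $\mathcal I$ of integers in $[-(2k+2)m,n]$. For each $l$, run $\pi_{M_l}$ on the $2m$ rounds starting at $u+(2l-1)m$, and sample $f_l$ on the last $m$ of them. Run $\pi_i$ on all other rounds. Output $|\mathcal I|/m$ times the sum of the samples.

Every round of the block is assigned to $M_l$ with the same probability, so by Lemma~\ref{lem:geo}(b) this is a mode with gain $0$. The output is $O(\tau)$ and has mean $\sum_td\cdot w_t$. Let $Y^f_u$ be the average of $f\cdot w_t$ over $u\le t<u+m$. Given $u$, the output divided by $|\mathcal I|$ has variance $O(1/m)$ and mean
\[
\sum_lY^{f_l}_{u+2lm}=Y^d_u+\sum_l\big(Y^{f_l}_{u+2lm}-Y^{f_l}_u\big).
\]
We have $|1-z^{2lm}|^2K_m\le C\min\{\psi,K_m\}$, and (a) gives $|f_l\cdot\hw|^2\le C(|d\cdot\hw|^2+|F\hw|^2)$. By Parseval's identity,
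\begin{equation}\label{eq:var}
\eta\,\E\hD^2\le C+C\,m^\theta\,(V_d+V_F)/\tau .
\end{equation}

\emph{Bet.} Run $\pi_i$ or $\pi_j$ by a fair coin, and sample $\hat d_u$ at a uniform $u\in\{1,\dots,n\}$ using $\pi_\cE$. Let $G$ bound $|\hat d_u|$. Choose $\pi_i$ with probability $(1+\hat d_u/G)/2$ and $\pi_j$ otherwise. Run it for a uniform number of rounds in $\{0,\dots,m-1\}$, and then return to the original policy. With $d_t=d\cdot w_t$, the gain is
\[
\frac1{2Gn}\sum_u\sum_{k=1}^{m-1}\Big(1-\frac km\Big)d_ud_{u+k}=\frac{mV_d-\sum_ud_u^2}{4Gn}\ge\frac{c\,mV_d}{\tau}-C .
\]

\emph{Trade.} First fix a trade, a sign, and a lag $k>L$. Put $x_t=\pm c_0\hat f_{t-k}$, which is zero for $t\le k$. On round $t$, at a state $s$, choose $e$ with probability
\[
\pi_M(e\mid s)+\frac{x_t\,\sigma(e)}{\Pr(s_t=s\mid\text{history at the start of round }t-L)},
\]
where the second term is zero if its numerator is. This rule is known $L$ rounds ahead. By induction on $t$, for a small constant $c_0$ it gives every pair at least half of its probability under $\pi_M$. So the denominator is at least $c$ on the states of $M$, and sampling is valid.

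The unconditional law $\bar\nu_t$ of $e_t$ satisfies $\bar\nu_t=\bar\nu_{t-1}P_M+(\E x_t)\sigma$, with $\E x_t=\pm c_0f\cdot w_{t-k}$. Compared with running $\pi_M$, the expected sum of $w_t(e_t)$ therefore changes by exactly
\[
\pm c_0\sum_s(f\cdot w_{s-k})\sum_{l\ge0}\sigma P_M^l\cdot w_{s+l}=\pm c_0\int z^k\,(A\cdot\hw)\,\overline{f\cdot\hw}.
\]
The expected sum of $\ell_0(e_t)$ changes by $O(1)$. This follows from \eqref{eq:bellman}, because the learner reaches $M$ in $O(1)$ expected time and then stays in it.

Now choose the trade uniformly from the list. Choose the lag $k>L$ with probability $|\lambda_k|/(C\tau)$, and the sign opposite to that of $\lambda_k$. With the remaining probability run $\pi_M$. The omitted lags $k\le L$ have $\lambda_k=O(1)$ and would contribute $O(1)$. The gain is therefore
\[
\frac c\tau\int\re\Big(\Lambda\sum_{\text{trades}}(A\cdot\hw)\,\overline{f\cdot\hw}\Big)\ge\frac{c\,m^\theta V_F}{\tau}-C .
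\]
For the inequality, apply (b), diagonalize $R$ in a unitary basis, and use Lemma~\ref{lem:filter}.

By \eqref{eq:var}, the three gains add up to at least $c\eta\,\E\hD^2-C$.
\end{proof}

\subsection{Concluding the upper bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:class}]
If $K=1$, run $\pi_1$. In any game, Theorem~\ref{thm:master} with $(\tau,\tau^{-2})$-duels and $\tau=\lceil T^{1/3}\rceil$ gives $\tO(T^{2/3})$. In case (i), use Lemma~\ref{lem:easy} with $\tau=\lceil\sqrt T\rceil$.

In case (ii) we show that every pair has an $(m^2,m^{-3})$-duel. Taking $m=\lceil T^{1/5}\rceil$ then gives $\tO(T^{3/5})$. Lemma~\ref{lem:easy} covers the pairs that $U_1$ does not mask, so consider a pair that it masks.

Let $M$ be one of its components, let $\mu$ be a vertex of $\mathcal M$ supported on $M$, and put $\vartheta=\mu-\mu_M$. By Lemma~\ref{lem:geo}(b), $\vartheta$ is a multiple of $d$ on $X$. By Lemma~\ref{lem:geo}(c) the multiple is zero, since $U_1$ masks. The vectors $\vartheta$ and $\vartheta P_M$ have the same state marginals, so $(M,\vartheta-\vartheta P_M,-h_\mu)$ is a trade. As a functional on $X$, its response is
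\[
A(z)=\vartheta-(1-z)\sum_{k\ge1}z^{k-1}\vartheta P_M^k=-(1-z)h_\mu+O(|1-z|^2).
\]
Let $F$ have the vectors $h_\mu$ as its rows, over all $M$ and all such vertices. Condition (b) of Lemma~\ref{lem:trade} holds with $p=\theta=1$ and $R=I$. Since $h_\mu$ is affine in $\mu$, Lemma~\ref{lem:geo}(d) gives $U_1\cap\ker F\subseteq U_2$. As $U_2$ does not mask, condition (a) follows from Lemma~\ref{lem:geo}(c).
\end{proof}

\subsection{Additional technical proofs}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(a) In the affine hull of $\cL$, consider the hyperplanes on which two pieces agree. Fix a point $o$ in the relative interior of region $i$ that lies on none of them. By continuity, it suffices to treat $\ell$ in the relative interior of $\cL$ and outside region $i$, such that no point of $[o,\ell]$ lies on two distinct hyperplanes.

Let $(1-s)o+s\ell$, with $0<s<1$, be the last point of the segment in region $i$. It lies on exactly one hyperplane, so it is a tie point of $i$ and some $j$. For every $k$,
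\[
s\,(\mu_i-\mu_k)\cdot\ell\le(1-s)\,(\mu_k-\mu_i)\cdot o,
\]
with equality for $k=j$. The numbers $(\mu_k-\mu_i)\cdot o$ for $k\ne i$ are positive constants, which proves (a).

(b) By \eqref{eq:bellman}, such a $\mu$ is a minimizer at $\ell_0$. Hence $(\mu-\mu_i)\cdot w\ge\min\{0,d\cdot w\}$ for all $w\in X$. This forces $\mu-\mu_i=\alpha d$ on $X$ with $\alpha\in[0,1]$. Both sides vanish at $\ell_0$, so they agree on $\cL$.

Since $\mu_M$ is positive on $M$, the elements of $\mathcal M$ supported on $M$ span all the vectors on $M$ that are orthogonal to every $\partial b$. Therefore:
\begin{center}
$(*)$\quad a vector orthogonal to all $\mu\in\mathcal M$ supported on $M$ equals some $\partial b$ on $M$.
\end{center}
If $w\in X$ and $d\cdot w=0$, apply $(*)$ to $w-\mu_i\cdot w$ on each component. The state sets are disjoint, so the resulting functions combine into one $b_1$.

(c) A vector $v\in X$ coincides on every $M$ with an element of $U$ exactly when it is annihilated by every $f$ that is supported on one component and orthogonal to $U$. So $d$ vanishes on all such $v$ exactly when, on $X$, it lies in the span of these $f$.

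(d) Put $\tilde b(e)=b_1(s(e))$. On $M$ we have $w=\mu_i\cdot w+(I-P_M)\tilde b$, so $h_\mu\cdot w=(\mu-\mu_M)\cdot\tilde b$. Add a constant to $b_1$ on the states of $M$ so that $\mu_M\cdot\tilde b=0$. Then $(*)$ applies to $\tilde b$ and gives $b_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $a=1-m^{-2}$ and $b=1-m^{-1}$, and define
\[
B(z)=\frac{1-az}{(1-bz)^2},\qquad\Lambda(z)=\frac{B(z)^\theta-1}{(1-z)(1-az)^{p-1}} .
\]
Since $B(0)=B(1)=1$, the function $\Lambda$ is analytic on the closed disk and $\Lambda(0)=0$. It is bounded on $|z|=1/2$ uniformly in $m$, so $|\lambda_k|\le C2^k$.

Write $B^\theta=G_1G_2$ with $G_1=\big(\frac{1-az}{1-a}\big)^\theta$ and $G_2=\big(\frac{1-b}{1-bz}\big)^{2\theta}$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. The nonconstant coefficients of each $G_l$ have one sign, and $G_l(1)=1$. Hence $\|(G_l-1)/(1-z)\|_1=|G_l'(1)|\le m^2$. Also $\|G_2\|_1=1$ and $\|1/(1-az)\|_1=m^2$. From $B^\theta-1=G_2(G_1-1)+(G_2-1)$ we get $\|\Lambda\|_1\le2m^{2p}$.

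On the circle put $x=|1-z|^2/2$. Expanding, and using $a=2b-b^2$,
\[
|1-bz|^4\,\re B=(1-b)^4+b(1-b)(4-b+b^2)\,x+2b^2x^2 .
\]
Since $|1-bz|$ is of order $m^{-1}+|1-z|$, it follows that
\[
\re B>0,\qquad \re B\ge c\,m\,\psi,\qquad |B|\le\frac{C}{m^{-1}+|1-z|}.
\]
Let $\gamma=|\arg B|<\pi/2$. By concavity of the sine,
\[
\re(e^{\mathrm i\alpha}B^\theta)\ge|B|^\theta\sin\big(\theta(\tfrac\pi2-\gamma)\big)\ge\theta|B|^{\theta-1}\re B\ge c\,m^\theta\psi .
\]

Finally, $(1-z)^p\Lambda=(B^\theta-1)(1-g)^{p-1}$, where $g=(1-a)z/(1-az)$ satisfies $|g|\le1$ and $|gB|\le1$. Hence $(1-z)^p\Lambda=B^\theta+O(1)$. Both inequalities of the lemma follow, the second because $|1-z||B|\le C$.
\end{proof}

\section{Lower Bounds}

Fix a pair of neighbors, and a subspace $U$ that masks it with vectors $v$ and $u_M$. Fix any Euclidean structure on $X$, and let $\Pi$ be the orthogonal projection onto $U$. For $H\in[0,1/2]$ put
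\[
\eps=T^{-1/(3-H)}\log^{-4}T,\qquad\kappa=\log^{-3}T .
\]
Let $(W_t)$ be a centered stationary Gaussian process in $X$, with spectral density $S(z)=\sum_{k\in\mathbb Z}\E[W_{t+k}W_t^\top]z^k$, where $z=e^{\mathrm i\omega}$ and $|\omega|\le\pi$. For $\chi=\pm1$, the \emph{Gaussian game} has losses
\[
\ell_t=\ell_0+\chi\eps v+\kappa W_t .
\]
We extend each learner arbitrarily to observations that $\cL$ cannot produce. Let $N$ be the number of rounds with $e_t\notin\cE(\ell_0)$. Every passage between two components of the pair includes such a round.

\subsection{Hiding the better policy}

\begin{lemma}\label{lem:test}
Suppose that
\begin{enumerate}[nosep,label=\emph{(G\arabic*)}]
\item $\E|W_t|^2\le C\log T$;
\item $S\succeq c\,I+\dfrac{c\,\eps^H}{(|\omega|+1/T)\log T}\,\Pi$;
\item $\E\sum_tW_t(e_t)\ge-C\log^2T\,(\eps T+\E N+1)$ for every learner and both signs.
\end{enumerate}
Then $\Reg_T=\tOm\big(T^{(2-H)/(3-H)}\big)$.
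\end{lemma}

\begin{proof}
We first bound the information in a fixed sequence $e_{1:T}$. The relative entropy between the two Gaussian laws of the observations is $2\eps^2\kappa^{-2}\mathcal J(e_{1:T})$, where
\[
\mathcal J(e_{1:T})=\sup_{a\in\R^T}\frac{\big(\sum_ta_tv(e_t)\big)^2}{\operatorname{Var}\sum_ta_tW_t(e_t)}\qquad(0/0=0).
\]
Let $g_t=u_M$ if $e_t$ lies in the component $M$ of the pair, and $g_t=0$ for all other $t\in\mathbb Z$. Let $g'_t=v$ on the $N$ remaining rounds, and $g'_t=0$ otherwise. Then $v(e_t)=g_t(e_t)+g'_t(e_t)$. By Parseval's identity, Cauchy--Schwarz and (G2),
\[
\mathcal J\le C\sum_t|g'_t|^2+C\eps^{-H}\log T\int(|\omega|+1/T)\,|\widehat g|^2 .
\]
The sequence $g$ is bounded and has at most $2N+2$ jumps, so $\sum_t|g_{t+k}-g_t|^2\le Ck(N+1)$. Also $|\omega|\le1/T+C\sum_{k=1}^Tk^{-2}|1-z^k|^2$. Hence the integral is at most $C(N+1)\log T$, and
\[
\mathcal J\le C\eps^{-H}(N+1)\log^2T .
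\]

Now consider an adaptive learner. Each $e_t$ is a function of earlier observations and independent randomness. Given the history, the next observation therefore has the same Gaussian law as it would for the fixed sequence $e_{1:t}$. Its variance, and the difference of its means under the two signs, depend only on $e_{1:t}$. By the chain rule, the relative entropy between the two laws of the transcript is $2\eps^2\kappa^{-2}\E_+\mathcal J$. Since $\eps^{3-H}T\le\log^{-10}T$, Pinsker's inequality bounds their total variation distance $\Delta$ by
\[
\Delta^2\le C\eps^{2-H}\log^8T\,(\E_+N+1)\le\frac{C(\E_+N+1)}{\eps T\log^2T}.
\]
In particular, $\eps T\Delta\le C(\eps T+\E_+N+1)/\log T$.

Compare the learner with $\mu_i$ when $\chi=1$ and with $\mu_j$ when $\chi=-1$. Put $Y=\sum_t(v(e_t)-\mu_i\cdot v)$ and $\bar N=\E_+N+\E_-N$. By \eqref{eq:bellman} and (G3), the two expected regrets add up to at least
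\[
c\bar N+\eps\,(\E_+Y+T-\E_-Y)-\frac{C(\eps T+\bar N)}{\log T}-C .
\]
Since $|\E_+Y-\E_-Y|\le CT\Delta$, this is at least $\eps T/2$ for large $T$.

By (G1), all the $\ell_t$ lie in $\cL$ with probability at least $1-T^{-4}$. On the remaining event the adversary plays $\ell_0$ throughout. By Cauchy--Schwarz this changes the expected regret by $O(1)$.
\end{proof}

\subsection{Slowly reverting noise}

Suppose $U\subseteq U_p$, and put $r=\eps^{1/p}$. For $0\le k\le\lceil\log_2T\rceil$, let $O^k$ be the stationary Gaussian autoregression in $U$ with
\[
\E[O^k_{t+l}(O^k_t)^\top]=(1+r_k)^{-|l|}\,\Pi,\qquad r_k=2^{-k}r .
\]
Let $\xi_t$ be standard Gaussian white noise in $X$. Take all these processes independent, and set $W^0=\xi+\sum_kO^k$.

\begin{lemma}\label{lem:slow}
The process $W^0$ satisfies \emph{(G1)}, and its spectral density is at least
\[
c\,I+c\,\frac{\mathbf 1\{|\omega|\le r\}+\sqrt r}{|\omega|+1/T}\,\Pi .
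\]
If $W=W^0+W'$ with $W'$ independent of $\xi$ and the $O^k$, then $\E\sum_tW^0_t(e_t)$ obeys the bound in \emph{(G3)}.
\end{lemma}

\begin{proof}
(G1) is clear. The density of $O^k$ is $r_k(2+r_k)|1+r_k-z|^{-2}\Pi\succeq c\,r_k(r_k^2+\omega^2)^{-1}\Pi$. For $|\omega|\le r$, use a level with $r_k$ of order $|\omega|+1/T$. For $|\omega|>r$, use level $0$, half of the white noise, and $1+r/\omega^2\ge2\sqrt r/|\omega|$.

For the last claim, $\xi_t$ is independent of $e_t$ and contributes nothing. Fix a level and write $O=O^k$. Let $b^w\in\R^{\cS}$ depend linearly on $w\in U$, and put $\beta_t=\E\,b^{O_t}(s_t)$. The innovation of $O$ at time $t+1$ is independent of $s_{t+1}$, so $\E\,b^{O_t}(s_{t+1})=(1+r_k)\beta_{t+1}$. Therefore
\begin{equation}\label{eq:parts}
\E\sum_t\partial b^{O_t}(e_t)=\sum_t\big(\beta_t-(1+r_k)\beta_{t+1}\big)=-r_k\,\E\sum_tb^{O_t}(s_t)+O(1).
\end{equation}
Choose $b_1,\dots,b_p$ in \eqref{eq:Up} linearly in $w$, and note that $\E\,\mu_i\cdot O_t=0$. The identities \eqref{eq:Up} hold on all but $N$ rounds. Each use of them thus adds an error of at most $C\,\E[N\max_t|O_t|]\le C\sqrt{\log T}\,(\E N+1)$. Applying \eqref{eq:Up} and \eqref{eq:parts} alternately, $p$ times each, gives
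\[
\Big|\E\sum_tO_t(e_t)\Big|\le Cr_k^pT+C\sqrt{\log T}\,(\E N+1).
\]
Sum over $k$, using $\sum_kr_k^p\le2\eps$.
\end{proof}

Lemmas~\ref{lem:test} and~\ref{lem:slow}, with $W=W^0$ and $H=1/(2p)$, give the following.

\begin{corollary}\label{cor:lower}
If $U_p$ masks some pair of neighbors, then $\Reg_T=\tOm\big(T^{(4p-1)/(6p-1)}\big)$.
\end{corollary}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:class}]
Cases (ii) and (iii) are Corollary~\ref{cor:lower} with $p=1$ and $p=2$. For case (i), a pair of neighbors exists by Lemma~\ref{lem:geo}(a), since $K\ge2$. Take any $v\in X$ with $d\cdot v=1$, and let $W=\xi$ and $\eps=T^{-1/2}\log^{-4}T$. In the proof of Lemma~\ref{lem:test} we now have $\mathcal J\le CT$, so $\Delta\le C/\log T$. The rest of that proof gives $\Reg_T\ge c\,\eps T$.
\end{proof}

\section{Attaining the Intermediate Rates}

In both families, for a fixed loss vector, the terms involving $x$ telescope over a stay at one site. Their total is at most $1/2$ in absolute value in a storage game, and at most $12$ in a rotation game. This is less than the cost of changing sites. The term involving $q_t$ has mean zero. Hence optimal stationary policies never change sites.

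So $K=2$, and the components of the one pair of neighbors are the sets $M_c$ of pairs that stay at site $c$. They contain self-loops and are aperiodic. We identify $X$ with the space of the adversary's parameters. For a function $\varphi$ of the pair $e$, we write $\mu_M\varphi$ for the pointwise product.

\subsection{Storage games}

\begin{proof}[Proof of Theorem~\ref{thm:storage}]
Here $\val=\min\{y_1,y_2\}$ and $d=y_2-y_1$. The vector $(1,1)$ lies in $U_p$, as witnessed by $b_k(s_t)=(-1)^k2^{-p-1}\nabla^{p-k}x_{t-k}$. Its span masks the pair, with $v=(0,1)$, $u_{M_1}=0$ and $u_{M_2}=(1,1)$. Corollary~\ref{cor:lower} gives the lower bound.

At site $c$, the vector $\mu_{M_c}$ represents the functional $y_c$, and $\sigma=2^{p+1}\mu_{M_c}x_t$ has response $(1-z)^py_c$. So Lemma~\ref{lem:trade} applies with $F=R=I$ and $\theta=1$. Theorem~\ref{thm:master} with $m=\lceil T^{1/(6p-1)}\rceil$ gives the upper bound.
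\end{proof}

\subsection{Rotation games}

Here $\val=y_1+y_2+\min\{0,\delta\}$ and $d=\delta$. Let $U=\{h=0,\ \delta=0\}$ be the $y$-plane. Then $U\subseteq U_2$. Indeed, at site $0$ take $b_1=-\nabla x_{t-1}\cdot Ry$ and $b_2=x_{t-2}\cdot Ry$, and at site $c\in\{1,2\}$ take $b_1=b_2=q_ty_c$.

The plane $U$ masks the pair. Let $v$ have $\delta=1$ and all other coordinates zero. Let $u_{M_0}=0$, and for $c\in\{1,2\}$ let $u_{M_c}$ have $y_c=0$ and $y_{3-c}=1$.

For $\theta<1$ we need more noise than $W^0$ provides. Take $H=\theta/4$, $p=2$ and $r=\sqrt\eps$. Put $\theta'=\theta+1/\log T$, which is below $1$ for large $T$, and
\[
\zeta=1+r-z,\qquad\varphi(z)=\sum_{k\ge0}\varphi_kz^k=\zeta^{\theta'-1}-r^{\theta'}\zeta^{-1-\theta'},\qquad g(z)=\sum_{k\ge1}(\varphi_{k+1}-\varphi_k)z^k .
\]
On the circle, $\max\{r,|1-z|\}\le|\zeta|\le3$. Hence
\begin{equation}\label{eq:phi}
|\varphi|\le C/|\zeta|,\qquad|\varphi'|\le C/|\zeta|^2 .
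\end{equation}
So $(1-z)\varphi$ is bounded. Then so is $g$, since $zg$ is obtained from it by removing two coefficients.

Let $J$ be the rotation by $\theta\pi/2$. Then $RJ$ is the rotation by $\pi/2$, and \emph{its diagonal is zero}. Let $\Psi(z)$ be the matrix on the coordinates $(y,h,\delta)$ whose only nonzero blocks are
\[
\Psi_{yy}=\varphi\,J,\qquad\Psi_{hy}=g\,RJ,\qquad\Psi_{h\delta}=-g\,RJ\,(1,1)^\top .
\]
For a large constant $C_0$, define
\[
S'=\Psi+\Psi^*+\pi\,\frac{r(2+r)}{|\zeta|^2}\,\Pi+C_0I .
\]

\begin{lemma}\label{lem:psd}
We have $S'\succeq\dfrac{c\,\eps^{\theta/4}}{|\zeta|\log T}\,\Pi$ and $\int\operatorname{tr}S'\le C\log T$.
\end{lemma}

\begin{proof}
The trace bound follows from \eqref{eq:phi}. The blocks involving $g$ are bounded, so $C_0I$ absorbs them. It remains to bound the eigenvalues of $\varphi J+(\varphi J)^*$, which are $2\re(e^{\pm\mathrm i\theta\pi/2}\varphi)$.

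Write $|\arg\zeta|=\pi/2-\gamma$. Since $\re\zeta=r+|1-z|^2/2$,
\[
0<\gamma\le\frac\pi2\cdot\frac{\re\zeta}{|\zeta|}\le\frac\pi2\Big(\frac r{|\zeta|}+\frac{|\zeta|}2\Big).
\]
The first term of $\varphi$ has argument at most $(1-\theta')\pi/2$ in absolute value. The second term, with its minus sign, has argument $\pm[(1-\theta')\pi/2+(1+\theta')\gamma]$. After a rotation by $\pm\theta\pi/2$, the cosines of these two arguments are at least $1/\log T$ and $1/\log T-2\gamma$, respectively. Using $r\le|\zeta|$,
\[
\re(e^{\pm\mathrm i\theta\pi/2}\varphi)\ge\frac{|\zeta|^{\theta'}+(r/|\zeta|)^{\theta'}}{|\zeta|\log T}-\pi\Big(\frac r{|\zeta|^2}+\frac12\Big).
\]
The last two terms of $S'$ cover twice the negative part. The numerator is at least $2r^{\theta'/2}\ge c\,\eps^{\theta/4}$, because $r\ge1/T$.
\end{proof}

The matrix $S'$ has real Fourier coefficients, so it is the spectral density of a real stationary Gaussian process $W'_t=(y_t,h_t,\delta_t)$. Take $W'$ independent of $\xi$ and the $O^k$, and set $W=W^0+W'$. Put $\varrho=1/(1+r)$. For $k\ge1$,
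\begin{equation}\label{eq:cov}
\E[W'_{t+k}W_t^\top]=\Psi_k+\pi\varrho^k\,\Pi ,
\end{equation}
where $\Psi_k$ is the coefficient of $z^k$ in $\Psi$.

\begin{lemma}\label{lem:noprofit}
For every learner and both signs, $\E\sum_tW'_t(e_t)\ge-C\log^2T\,(\eps T+\E N+1)$.
\end{lemma}

\begin{proof}
The terms $y_{t,1}+y_{t,2}$ and $q_ty_{t,c}$ have mean zero. So does the term $\delta_t\mathbf 1\{c_t\ne0\}$, because $\delta_t$ is independent of $(W_s)_{s<t}$ by \eqref{eq:cov}. There are at most $N+1$ stays. Summing by parts over each stay, the remaining terms equal $\sum_tx_t\cdot\Delta^{c_t}_t$, where
\[
\Delta^0_t=(h_t-h_{t+1})+R\,(y_t-2y_{t+1}+y_{t+2}),
\]
and for $c\in\{1,2\}$ the vector $\Delta^c_t$ keeps only coordinate $c$ of $h_t-h_{t+1}$. The boundary terms have expected size at most $C\,\E[(N+1)\max_{t\le T+2}|W'_t|]\le C\log T\,(\E N+1)$.

Replace $\Delta^0_t$ by $\Delta^0_t-\pi(1-\varrho)^2R\,O^0_t$. Since $(1-\varrho)^2\le\eps$, this changes the expected sum by $O(\eps T)$. Put $\beta_k=\varphi_k-2\varphi_{k+1}+\varphi_{k+2}$ and $\Gamma^c_k=\E[\Delta^c_tW_{t-k}^\top]$ for $k\ge1$. By \eqref{eq:cov}, with columns in the order $(y,h,\delta)$,
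\[
\E[(h_t-h_{t+1})W_{t-k}^\top]=\beta_k\big(-RJ,\ \ 0,\ \ RJ(1,1)^\top\big),\qquad
\Gamma^0_k=\beta_k\big(0,\ \ 0,\ \ RJ(1,1)^\top\big).
\]
Thus $\|\Gamma^c_k\|\le C|\beta_k|$. Moreover, \emph{$\Delta^c_t$ is uncorrelated with every earlier loss at site $c$}. At site $0$ these losses involve only $y$ and $h$. At site $c\in\{1,2\}$ they involve only $h_c$, $y_c$ and $y_1+y_2+\delta$, and the covariance with $y_c$ vanishes because $RJ$ has zero diagonal.

It remains to account for what the learner saw before her current stay. For $n\ge1$ put $\Xi^c_{t,n}=\sum_{k\ge n}\Gamma^c_k\,\xi_{t-k}$. The Gaussian vector $\Delta^c_t-\Xi^c_{t,n}$ is independent of the family consisting of $(W_{t-k})_{k\ge n}$ and the site-$c$ losses at lags $1,\dots,n-1$. Let $n_t$ be the length of the current stay, including round $t$. Then $x_t\mathbf 1\{c_t=c,\,n_t=n\}$ is a function of that family and of independent randomness. Hence
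\[
\E[x_t\cdot\Delta^{c_t}_t]=\E[x_t\cdot\Xi^{c_t}_{t,n_t}].
\]

By Parseval's identity and \eqref{eq:phi},
\[
\sum_kk^2\beta_k^2\le\int\big|\big((1-z)^2\varphi\big)'\big|^2\le C ,
\]
so $\E|\Xi^c_{t,n}|^2\le C/n^2$. With probability at least $1-T^{-4}$, we have $|\Xi^c_{t,n}|\le C\sqrt{\log T}/n$ for all $c$ and all $t,n\le T$. On that event each stay contributes at most $C\log^{3/2}T$. The remaining event contributes $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
For $\theta=1$, the lower bound is Corollary~\ref{cor:lower} with $p=2$. For $\theta<1$, apply Lemma~\ref{lem:test} to $W=W^0+W'$. Condition (G1) holds for both summands. Condition (G2) follows from Lemma~\ref{lem:slow}, together with Lemma~\ref{lem:psd} for $|\omega|>r$, where $|\zeta|\le2|\omega|$. Condition (G3) follows from Lemmas~\ref{lem:slow} and~\ref{lem:noprofit}. With $H=\theta/4$, the exponent is $(8-\theta)/(12-\theta)$.

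For $\theta=0$, the upper bound is part of Theorem~\ref{thm:class}. For $\theta>0$ we use Lemma~\ref{lem:trade}, with $F(y,h,\delta)=y$ and $p=2$. Condition (a) holds with $d=\mu_{M_1}-\mu_{M_0}$.

For condition (b), let $c\in\{1,2\}$. The functional $y_c$ is represented on $M_c$ by $\mu_{M_c}q_t$. It is also represented on $M_0$, because the two coordinates of $\mu_{M_0}x_{t-2}$ represent $Ry$. The vector $\sigma=\mu_Mx_{t,c}$ has response
\[
(1-z)h_c+(1-z)^2(Ry)_c\ \text{ for }M=M_0,\qquad(1-z)h_c\ \text{ for }M=M_c .
\]
Use the first with $f=y_c$ and the second with $f=-y_c$. The terms in $h_c$ cancel, and the four trades add up to exactly $(1-z)^2\,y^*Ry$.

So there is an $(m^4,m^{\theta-8})$-duel. Theorem~\ref{thm:master} with $m=\lceil T^{1/(12-\theta)}\rceil$ gives regret $\tO\big(T^{(8-\theta)/(12-\theta)}\big)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADT12} R.~Arora, O.~Dekel and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.

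\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{BFPRS14} G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin and Cs.~Szepesv\'ari. Partial monitoring---classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem{CCCEFK26} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, E.~Esposito, F.~Fusco and T.~Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.

\bibitem{CDS13} N.~Cesa-Bianchi, O.~Dekel and O.~Shamir. Online learning with switching costs and other adaptive adversaries. In \emph{NIPS}, 2013.

\bibitem{CGM18} N.~Cesa-Bianchi, C.~Gentile and Y.~Mansour. Nonstochastic bandits with composite anonymous feedback. In \emph{COLT}, 2018.

\bibitem{DDKP14a} O.~Dekel, J.~Ding, T.~Koren and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.

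\bibitem{DDKP14b} O.~Dekel, J.~Ding, T.~Koren and Y.~Peres. Online learning with composite loss functions. In \emph{COLT}, 2014.

\bibitem{DH13} O.~Dekel and E.~Hazan. Better rates for any adversarial deterministic MDP. In \emph{ICML}, 2013.

\bibitem{EKM09} E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem{FR12} D.~Foster and A.~Rakhlin. No internal regret via neighborhood watch. In \emph{AISTATS}, 2012.

\bibitem{Gan26} C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

\bibitem{GT56} A.~Goldman and A.~Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.

\bibitem{Lat22} T.~Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022.

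\bibitem{LS19} T.~Lattimore and Cs.~Szepesv\'ari. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In \emph{ALT}, 2019.

\bibitem{NGSA14} G.~Neu, A.~Gy\"orgy, Cs.~Szepesv\'ari and A.~Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Transactions on Automatic Control}, 59(3), 2014.

\bibitem{WL18} C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\end{thebibliography}
\end{document}
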